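\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pp}{\mathrm{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}
\title{On the exact conditions for strong laws of Bayesian information criteria, with an almost-sure expansion of the WBIC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The deviance information criterion (DIC), the Bayesian predictive information criterion (BPIC) and the widely applicable Bayesian information criterion (WBIC) are built from a posterior mean of the log-likelihood. Nguyen, Gupta, Westerhout and Nguyen (2025) gave sufficient conditions for their almost-sure convergence in identifiable Euclidean models. We give necessary and sufficient conditions, on an arbitrary parameter space, for this posterior mean to obey the strong law under all priors with given null sets. The conditions cover inverse temperatures that vanish, converge or diverge. In particular, the two uniform integrability hypotheses of the earlier theorem are redundant. We then prove an almost-sure expansion of the WBIC, with a remainder of the optimal order $\log\log n$, for models that need not be analytic, continuous or identifiable. The expansion yields strongly consistent model selection. Examples show that the results are sharp.
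\end{abstract}

\section{Introduction}

\subsection{General introduction}

Several Bayesian model evaluation statistics measure fit by averaging the log-likelihood over a posterior or power posterior. Among them are the DIC (Spiegelhalter et al., 2002), the BPIC (Ando, 2007) and the WBIC (Watanabe, 2013). Nguyen et al.\ (2025) proved that all three, scaled by the sample size, converge almost surely to minus twice the largest expected log-likelihood. They assume a continuous and identifiable Euclidean model, a uniform law of large numbers, a tail condition, and uniform integrability with respect to the posteriors. They leave open the treatment of non-identifiable models, and ask when such criteria select a parsimonious model consistently.

Most related work concerns concentration of the posterior. This line runs from Schwartz (1965) and Berk (1966) to the misspecified and tempered theories of Kleijn and van der Vaart (2006), Zhang (2006) and Bhattacharya et al.\ (2019). Recently, Ray et al.\ (2026) have treated vanishing inverse temperatures in regular models, Kepplinger et al.\ (2026) noncompact parameter spaces, and Mildner (2026) almost-sure contraction on arbitrary spaces under sieve and deviation hypotheses. These works give sufficient conditions for concentration, which does not by itself determine the posterior mean of an unbounded random function.

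Finer asymptotics of the WBIC are due to Watanabe (2013), who proved a three-term expansion in probability for analytic models on compact sets, by resolution of singularities. Within the same theory, Elliott et al.\ (2026) extend the expansion to a generalised posterior, Wang and Yang (2026) derive PAC-Bayes bounds, and Jin (2026) obtains almost-sure bounds from a law of the iterated logarithm on the resolution charts.

We make two contributions. Theorem~\ref{thm:law} replaces the sufficient conditions of Nguyen et al.\ (2025) by necessary and sufficient ones. Theorem~\ref{thm:exp} refines the limit of the WBIC to an almost-sure three-term expansion. It covers Watanabe's models, but requires no smoothness and no topology on the parameter space.

\subsection{Technical introduction}

Let $X,X_1,X_2,\dots$ be independent with law $Q$ on a space $\mathbb{X}$ whose $\sigma$-algebra is countably generated. Write $P_ng=n^{-1}\sum_{i=1}^n g(X_i)$ and $Qg=\E g(X)$. Let $\Pi$ be a prior probability measure on a measurable space $\T$, and let $p_\theta(x)\in[0,\infty)$ be a jointly measurable family of densities. Put
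\[
u_n(\theta)=P_n\log p_\theta,\qquad u(\theta)=Q\log p_\theta,\qquad u_*=\esssup_{\theta}u(\theta).
\]
Essential suprema are with respect to $\Pi$. Throughout, we assume that $Q\log^+p_\theta<\infty$ for each $\theta$ and that $u_*$ is finite. For $\gamma>0$, define
\[
\Phi_n(\gamma)=\log\int e^{\gamma u_n}\dd\Pi,\qquad
S_n(\gamma)=e^{-\Phi_n(\gamma)}\int u_ne^{\gamma u_n}\dd\Pi .
\]
The integrands vanish where $u_n=-\infty$, and we set $S_n(\gamma)=\infty$ if $\Phi_n(\gamma)=\infty$. Thus $S_n(n\beta)$ is the mean of $u_n$ under the power posterior with inverse temperature $\beta$. A \emph{schedule} is a positive sequence $(\beta_n)$ with $n\beta_n\to\infty$. In the normalisation of Nguyen et al.\ (2025),
\begin{gather*}
\mathrm{WBIC}_n=-2S_n(n\beta_n),\qquad \mathrm{BPIC}_n=-2S_n(n)+2d/n,\\
\mathrm{DIC}_n=-4S_n(n)+2u_n(\bar\theta_n).
\end{gather*}
Here the constant $d$ is the number of parameters and $\bar\theta_n$ is the posterior mean. Watanabe's schedule is $\beta_n=1/\log n$.

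Nguyen et al.\ (2025, Cor.~1 and Prop.~3) take $\T$ to be a locally compact subset of $\mathbb{R}^d$, let $\Pi$ charge every neighbourhood of a point $\theta_0$, and impose the following hypotheses, whose labels we keep.
\begin{description}
\item[A1] Each map $\theta\mapsto p_\theta(x)$ is positive and continuous.
\item[A2] Almost surely (a.s.), $u_n\to u$ uniformly on compact sets.
\item[A3] The point $\theta_0$ is the only maximiser of $u$.
\item[A4] For some compact $\mathbb{S}\ni\theta_0$, $\limsup_n\sup_{\theta\notin\mathbb{S}}u_n(\theta)<u(\theta_0)$ a.s.
\item[A5] Almost surely, $(u_n)$ is asymptotically uniformly integrable under the power posteriors.
\item[A7] (For the DIC.) The same is true of $\|\theta\|$ under the posteriors.
\end{description}
They conclude that the three criteria converge a.s.\ to $-2u(\theta_0)$.

Section~2 states our results, Section~3 gives examples, and Section~4 discusses what remains open. The results are proved in Appendix~A and the examples are verified in Appendix~B.

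\section{Main results}

\subsection{A characterisation of the strong law}

Two priors are \emph{equivalent} if they have the same null sets. Passing to an equivalent prior changes neither $u_*$, nor A1--A4, nor the support condition. We ask when $S_n(n\beta_n)\to u_*$ for every such prior. For bounded schedules we use one moment assumption.
\begin{description}
\item[M($b$)] There is an $h\in L^1(Q)$ such that $Q[(p_\theta e^{-h})^b]\le1$ for all $\theta$.
\end{description}
If $Q$ has a density $q$ with respect to the model's dominating measure and $Q|\log q|<\infty$, then M(1) holds for \emph{every} model, with $h=\log q$. If the densities are uniformly bounded, as in every discrete model, then M($b$) holds for all $b>0$.

Define the truncated quantities
\[
u^M(\theta)=Q\max\{\log p_\theta,-M\},\qquad
u^\sharp=\lim_{M\to\infty}\esssup_\theta u^M(\theta)\ \ge u_* .
\]
Give the measurable functions $\mathbb{X}\to[0,\infty)$ the separable metrisable topology of convergence in $Q$-probability. Let $\mathcal{P}$ be the support, in this space, of the law of $p_\theta$ under $\Pi$. Then $p_\theta\in\mathcal{P}$ for $\Pi$-almost every $\theta$. The following conditions depend on $\Pi$ only through its null sets.
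\begin{description}
\item[C($0$)] $u^\sharp=u_*$.
\item[C($\beta$)] (For $0<\beta<b$.) Whenever $p_k\in\mathcal{P}$, $(p_ke^{-h})^\beta\to(pe^{-h})^\beta$ weakly in $L^1(Q)$, and $Q\log p\ge u_*$, we have $Q\log p=u_*$ and $p_k\to p$ in $Q$-probability.
\item[C($\infty$)] $\limsup_n\esssup_\theta u_n(\theta)\le u_*$ a.s.
\end{description}
Condition C($0$) says that placing a very low floor under the densities hardly improves the best fit. Condition C($\beta$) says that no weak limit fits better than the model, and that no limit produced by oscillation fits equally well.

\begin{thm}\label{thm:law}
Let $\beta=\infty$, or assume \textup{M($b$)} and let $0\le\beta<b$. The following are equivalent.
\begin{description}
\item[(i)] Condition \textup{C($\beta$)} holds.
\item[(ii)] For every prior equivalent to $\Pi$, there is an event of probability one on which $S_n(n\beta_n)\to u_*$ for all schedules with $\limsup_n\beta_n\le\beta$.
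\item[(iii)] For every prior equivalent to $\Pi$ and every deterministic schedule with $\beta_n\to\beta$, we have $S_n(n\beta_n)\to u_*$ a.s.
\end{description}
\end{thm}

The event in (ii) is common to all schedules, so the temperature may depend on the data. Statement (ii) also shows that C($\beta$) becomes weaker as $\beta$ decreases. The next result measures the failure of the law.

\begin{prop}\label{prop:fail}
Assume \textup{M($b$)}.
\begin{description}
\item[(i)] Almost surely, for all schedules with $\beta_n\to0$, the cluster points of $S_n(n\beta_n)$ lie in $[u_*,u^\sharp]$. For each such deterministic schedule, some equivalent prior has $\limsup_nS_n(n\beta_n)=u^\sharp$ a.s.
\item[(ii)] If $0<\beta<b$ and a weak limit $p$ as in \textup{C($\beta$)} has $Q\log p>u_*$, then some equivalent prior has $\liminf_nS_n(n\beta)\ge Q\log p$ a.s.
\end{description}
\end{prop}

\subsection{Convergence of the BPIC, WBIC and DIC}

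Under M($b$), therefore, Watanabe's criterion converges a.s.\ to $-2u_*$ for all equivalent priors if and only if $u^\sharp=u_*$. The BPIC converges to $-2u_*$ under C($\infty$), and also under M($b$) and C($1$) when $b>1$. The conditions are easy to check in two general cases.

\begin{cor}\label{cor:easy}
We have $\mathrm{WBIC}_n\to-2u_*$ a.s.\ for all schedules with $\limsup_n\beta_n<b$ in each of the following cases.
\begin{description}
\item[(i)] $Q$ has a density $q$ with $Q|\log q|<\infty$, the prior charges every Kullback--Leibler neighbourhood of $q$, and $b=1$.
\item[(ii)] \textup{M($b$)} holds, $\mathcal{P}$ is compact, and $Q\log p\le u_*$ for all $p\in\mathcal{P}$.
\end{description}
In case (ii) with $b>1$, also $\mathrm{BPIC}_n\to-2u_*$ a.s.
\end{cor}

The theorem of Nguyen et al.\ (2025) falls under the strongest of our conditions, and needs neither A5 nor A7.

\begin{cor}\label{cor:source}
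Assume \textup{A1--A4}, and let $\Pi$ charge every neighbourhood of $\theta_0$. Then \textup{C($\infty$)} holds. Almost surely, $\mathrm{BPIC}_n\to-2u(\theta_0)$, and $\mathrm{WBIC}_n\to-2u(\theta_0)$ for every schedule. Moreover, $\mathrm{DIC}_n\to-2u(\theta_0)$ a.s.\ on the event that $\bar\theta_n$ exists and lies in $\T$ for all large $n$.
\end{cor}

\subsection{An almost-sure expansion of the WBIC}

In this subsection, $\beta_n=1/\log n$ and $\gamma_n=n/\log n$. Let $p_*$ be a density with $\log p_*\in L^1(Q)$ and $Q\log p_*=u_*$. Define
\[
f_\theta=\log(p_*/p_\theta),\qquad K(\theta)=Qf_\theta,\qquad K_n(\theta)=P_nf_\theta,\qquad V(\epsilon)=\Pi(K\le\epsilon).
\]
After removing a null set, $K\ge0$. Also, $V(\epsilon)>0$ for each $\epsilon>0$. Fix $\epsilon_0>0$, put $\T_0=\{K\le\epsilon_0\}$, and write $z^-=\max\{-z,0\}$.
\begin{description}
\item[B1] For some $r\ge2$ and $L<\infty$, $Qf_\theta^2+Q|f_\theta|^r\le LK(\theta)$ on $\T_0$.
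\item[B2] $\limsup_{\epsilon\downarrow0}V(2\epsilon)/V(\epsilon)<\infty$.
\end{description}
We also need one of the following two conditions. The first involves no uniform convergence.
\begin{description}
\item[B3a] For some positive $a$, $b$ and $M$: M($b$) holds, $Q[f_\theta^2e^{af_\theta^-}]\le LK(\theta)$ on $\T_0$, and $\esssup_{\theta\notin\T_0}u^M(\theta)<u_*$.
\item[B3b] Almost surely, for all large $n$, $K_n\ge\frac78\min\{K,\epsilon_0\}-1/\gamma_n$ on $\T$.
\end{description}
The terms of the expansion are defined through a deterministic Gibbs measure on $\T_0$:
\begin{gather*}
Z(\gamma)=\int_{\T_0}e^{-\gamma K}\dd\Pi,\qquad
\mathrm{d}\mu_\gamma=\frac{\one_{\T_0}e^{-\gamma K}}{Z(\gamma)}\dd\Pi,\qquad
\lambda(\gamma)=\int\gamma K\dd\mu_\gamma,\\
\xi_\gamma(x)=\int\{1+\lambda(\gamma)-\gamma K(\theta)\}\{f_\theta(x)-K(\theta)\}\,\mu_\gamma(\mathrm{d}\theta).
\end{gather*}

\begin{thm}\label{thm:exp}
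Assume \textup{B1}, \textup{B2}, and either \textup{B3a} or \textup{B3b}. Then $\lambda(\cdot)$ is bounded, $\Xi_n=\sum_{i=1}^n\xi_{\gamma_n}(X_i)$ has mean zero and variance $O(\log n)$, and
\begin{equation}\label{eq:exp}
\frac n2\,\mathrm{WBIC}_n=-\sum_{i=1}^n\log p_*(X_i)+\lambda(\gamma_n)\log n+\Xi_n+\varrho_n,
\end{equation}
where the following bounds hold.
\begin{description}
\item[(i)] $\varrho_n=O_{\Pp}(1)$.
\item[(ii)] If $r>2$, then $\Xi_n$ and $\varrho_n$ are $o(\log n)$ a.s.
\item[(iii)] If $r>4$, then $\Xi_n=O(\sqrt{\log n\,\log\log n})$ and $\varrho_n=O(\log\log n)$ a.s.
\end{description}
\end{thm}

Section~\ref{sec:sharp} shows that (ii) fails for $r=2$ and that both orders in (iii) are attained. Recall that $V$ is \emph{regularly varying with index} $\lambda\ge0$ if $V(c\epsilon)/V(\epsilon)\to c^\lambda$ as $\epsilon\downarrow0$, for every $c>0$. This implies B2. Put
\[
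\Lambda_n=\frac1{\log n}\Bigl\{\frac n2\,\mathrm{WBIC}_n+\sum_{i=1}^n\log p_*(X_i)\Bigr\}.
\]

\begin{cor}\label{cor:select}
\textup{(i)} Under the hypotheses of Theorem~\ref{thm:exp} with $r>2$, $\Lambda_n$ converges a.s.\ if and only if $V$ is regularly varying. The limit is the index of $V$.

\textup{(ii)} Consider finitely many models. Suppose that those with the largest $u_*$ satisfy the hypotheses in (i), with a common $p_*$ and regularly varying functions $V$. Suppose that each other model satisfies \textup{C($\infty$)}, or \textup{M($b$)} and \textup{C($0$)}. Then a.s., for all large $n$, every minimiser of the WBIC has the largest $u_*$ and, among such models, the smallest index.
\end{cor}

\begin{rem}\label{rem:check}
If $p_*$ is the true density and B1 holds, then B3a holds as soon as the densities $p_\theta$, $\theta\notin\T_0$, are bounded away from $p_*$ in Hellinger distance. Condition B3b holds if, a.s.\ and uniformly in $\theta$,
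\begin{equation}\label{eq:lil}
|K_n-K|=O\bigl(\sqrt{Kn^{-1}\log\log n}\bigr).
\end{equation}
The Fundamental Conditions of Watanabe (2013) imply B1 with $r=6$, regular variation of $V$, and \eqref{eq:lil}. Thus Theorem~\ref{thm:exp}(iii) applies to all of his models, and the index is the real log canonical threshold. These facts are checked in Appendix~\ref{sec:check}.
\end{rem}

\section{Examples}

\subsection{Normal mixtures}\label{sec:mix}

Consider location--scale mixtures of $k\ge2$ normal densities on $\mathbb{R}$, with unrestricted means and variances, under any prior of full support. Let $Q$ have a Lebesgue density $q$, with $\E X^2<\infty$ and $Q|\log q|<\infty$. The model is not identifiable, and its likelihood is unbounded, so A4 and C($\infty$) fail. Nevertheless, $\mathrm{WBIC}_n\to-2\sup_\theta u(\theta)$ a.s.\ for all schedules with $\limsup_n\beta_n<1$.

For some priors with a positive density, however, $\mathrm{BPIC}_n=-\infty$ a.s.\ for every $n$. The strict inequality $\limsup_n\beta_n<b$ in Corollary~\ref{cor:easy} therefore cannot be relaxed.

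\subsection{Two countable models}\label{sec:count}

Let $Q$ be uniform on $[0,1]$, and let the prior charge every parameter. First, fix $0<a_0<a<1$, let $r_k$ be the Rademacher functions, and take $p_0=1+a_0r_1$ and $p_k=1+ar_k$ for $k\ge1$. Then C($\beta$) holds exactly when $\beta<\beta_c$, where $\beta_c\in(0,1)$ solves
\[
\Bigl\{\frac{(1+a)^\beta+(1-a)^\beta}2\Bigr\}^{1/\beta}=\sqrt{1-a_0^2}.
\]
Watanabe's criterion has the limit $-2u_*>0$ for every such prior. For some of them, $\limsup_n\mathrm{BPIC}_n\le0$ a.s., although A1--A3 and A5 hold.

Second, take $p_k(x)\propto\exp(-k\one\{x\le1/k\})$ for $k\ge2$. Here $u_*<0\le u^\sharp$, so Watanabe's criterion also violates the strong law for some prior.

\subsection{Nonsmooth models}\label{sec:nonsmooth}

Nguyen et al.\ (2025) treat the Laplace model $p_\theta(x)=(2s)^{-1}e^{-|x-m|/s}$, with $\theta=(m,s)$ in a compact rectangle. Suppose that $\E|X|^r<\infty$ for some $r>2$, and that $X$ has a density that is continuous and positive at its median $m_0$. Let $\theta_0=(m_0,\E|X-m_0|)$ be an interior point, and let the prior density be continuous and positive. Their first-order limit then sharpens to
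\[
n\,\mathrm{WBIC}_n=-2\sum_{i=1}^n\log p_{\theta_0}(X_i)+2\log n+o(\log n)\quad\text{a.s.}
\]

Next, consider regression on a random design with standard normal errors, over \emph{any} uniformly bounded class of regression functions $g_\theta$. If the true function $g_*$ lies in the $L^2$ support of the prior, then B1 holds for all $r$, and so does B3a. Only B2 remains to be checked, with $K=\|g_\theta-g_*\|_2^2/2$. For example, take $g_\theta(z)=\one\{z\le\theta\}$, with uniform design and prior on $[0,1]$ and an interior true value. The likelihood is discontinuous, and $\Lambda_n\to1$ a.s., which is twice the value for a regular one-parameter model.

\subsection{Sharpness of the expansion}\label{sec:sharp}

For standard normal data, the model $\mathrm{N}(\theta,1)$ and a standard normal prior,
\[
\liminf_n\varrho_n/\log\log n=-1\quad\text{a.s.}
\]
If the prior is conditioned on $\theta\ge0$, then $\limsup_n\Xi_n/\sqrt{\log n\,\log\log n}=\pi^{-1/2}$ a.s.

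Now let $X=(G,U)$, where $G$ is standard normal with density $\phi$, and $U$ is independent and uniform on $[0,1]$. With the uniform prior on $(0,e^{-3}]$, take
\[
p_\theta(x_1,x_2)=c_\theta\,\phi(x_1-\theta)\,\theta^{\one\{x_2\le a_\theta\}},\qquad a_\theta=\theta^2/\log^2\theta,
\]
where $c_\theta$ is the normalising constant. Then B1 holds with $r=2$, B2 and B3a hold, and $\Lambda_n\to1/2$ in probability. Yet $\limsup_n\Lambda_n\ge1$ a.s.

\section{Discussion}

The strong law for these criteria can fail in three ways. At diverging inverse temperatures, the maximised likelihood may overfit. At finite ones, mixtures of oscillating densities may outperform the model. At vanishing ones, under M($b$), the only obstruction is a family of densities whose poor fit is confined to very rare observations. Theorem~\ref{thm:exp} shows, in addition, that the $\log n$ penalty of the WBIC is determined by the prior mass function $V$, whether or not the model is analytic.

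Some questions remain. For the single constant schedule $\beta_n=\beta$, condition C($\beta$) is sufficient, and the absence of weak limits with $Q\log p>u_*$ is necessary. We do not decide the boundary case between them, since our counterexample there uses $\beta_n\downarrow\beta$. The DIC contains a plug-in term, and we treat it only under A1--A4. Finally, B1 ties the nearly optimal densities to a single $p_*$, and so excludes misspecified models with several distinct optimal densities.

\appendix
\section{Proofs and technical results}

The letter $C$ denotes a finite constant that may change between occurrences. A prime on $\Phi_n$ or $S_n$ refers to a prior $\Pi'$. By Markov's inequality and the Borel--Cantelli lemma,
\begin{equation}\label{eq:mb}
T_n\ge0\text{ and }\E T_n\le c_n\quad\text{imply}\quad T_n\le n^2c_n\text{ for all large }n\text{, a.s.}
\end{equation}

\subsection{Two preliminary lemmas}

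The first lemma combines the denominator bound of Schwartz (1965) with the convexity of the free energy (see Watanabe, 2013, Thm.~3). The second uses the exponential moment method for tempered posteriors, as in Zhang (2006).

\begin{lem}\label{lem:lower}
Almost surely, $\Phi_n(\gamma)>-\infty$ for all $n$ and $\gamma$, and $\liminf_n\Phi_n(\gamma_n)/\gamma_n\ge u_*$ for all sequences $\gamma_n\to\infty$. Moreover, $S_n(\gamma)\ge\Phi_n(\gamma)/\gamma$, the function $S_n$ is nondecreasing, and, if $\gamma<\tilde\gamma$ and $\Phi_n(\tilde\gamma)<\infty$,
\begin{equation}\label{eq:slope}
S_n(\gamma)\le\frac{\Phi_n(\tilde\gamma)-\Phi_n(\gamma)}{\tilde\gamma-\gamma}\le S_n(\tilde\gamma).
\end{equation}
\end{lem}

\begin{proof}
Fix a rational $\epsilon>0$. Choose a set $\A$ of positive prior mass on which $u>u_*-\epsilon$ and $Q|\log p_\theta|$ is bounded. The function $g=\int\log p_\theta\,\Pi(\mathrm{d}\theta\mid\A)$ is integrable, and $Qg\ge u_*-\epsilon$. Jensen's inequality gives $\Phi_n(\gamma)\ge\log\Pi(\A)+\gamma P_ng$, so the first assertions follow from the strong law of large numbers.

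The quantity $\gamma S_n(\gamma)-\Phi_n(\gamma)$ is the relative entropy of the power posterior with respect to $\Pi$, and is therefore nonnegative. Applying Jensen's inequality to $e^{\pm(\tilde\gamma-\gamma)u_n}$ under the two power posteriors gives \eqref{eq:slope}. Monotonicity follows from \eqref{eq:slope} and our convention for $\Phi_n=\infty$.
\end{proof}

Thus $\liminf_nS_n(n\beta_n)\ge u_*$ for all schedules, and only upper bounds are at issue.

\begin{lem}\label{lem:upper}
Assume \textup{M($b$)}. Let $\A\subset\T$ be measurable, and let $v>\esssup_{\A}u^M$ for some $M$. There is a $t>0$ such that, a.s.\ for all large $n$,
\[
\int_\A e^{\gamma u_n}\dd\Pi\le e^{\gamma v}\qquad\text{for all }0<\gamma\le nt.
\]
\end{lem}

\begin{proof}
Put $g_\theta=\max\{\log p_\theta-h,-M'\}$. Then
\[
g_\theta\le\max\{\log p_\theta,-M\}-h+(h+M-M')^+ .
\]
For large $M'$ and small $\eta>0$, it follows that $Qg_\theta\le v-Qh-2\eta$ for almost every $\theta\in\A$. Since $g_\theta\ge-M'$ and $Qe^{bg_\theta}\le2$, Taylor's formula gives, for a small $t>0$ that does not depend on $\theta$,
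\[
Q[(p_\theta e^{-h})^t]\le Qe^{tg_\theta}\le1+tQg_\theta+Ct^2\le e^{t(v-Qh-\eta)}.
\]
By Fubini's theorem and \eqref{eq:mb}, eventually
\[
\int_\A e^{ntu_n}\dd\Pi\le n^2e^{nt(v-\eta+P_nh-Qh)}\le e^{ntv}.
\]
H\"older's inequality extends this bound to $\gamma\le nt$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:law} for $\beta=\infty$}

For every $\beta$, (ii) implies (iii). Put $m_n=\esssup u_n$. Since $S_n(\gamma)\le m_n$, (i) implies (ii). Conversely, $\Phi_n(\gamma)/\gamma\to m_n$ as $\gamma\to\infty$. Hence there are deterministic $\gamma_n\ge n^2$ with
\[
\Pp\bigl(\Phi_n(\gamma_n)/\gamma_n<\min\{m_n,n\}-1/n\bigr)\le n^{-2}.
\]
Almost surely, $S_n(\gamma_n)\ge\min\{m_n,n\}-1/n$ for all large $n$. So (iii) implies (i). \qed

\subsection{Proof of Proposition~\ref{prop:fail}(i), and of Theorem~\ref{thm:law} for $\beta=0$}

It suffices to prove the proposition. By M($b$), the family $\{\log^+p_\theta\}$ is uniformly integrable, so $u^\sharp$ is finite. Let $\gamma_n=n\beta_n=o(n)$, $v>u^\sharp$ and $k>1$. Lemmas~\ref{lem:lower} and~\ref{lem:upper} give
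\[
\limsup_nS_n(\gamma_n)\le\limsup_n\frac{\Phi_n(k\gamma_n)-\Phi_n(\gamma_n)}{(k-1)\gamma_n}\le\frac{kv-u_*}{k-1}.
\]
The exceptional null set depends only on $v$. Letting $k\to\infty$, and then $v\downarrow u^\sharp$ along a sequence, proves the first assertion.

For the second, write $\ell_\theta^M=\max\{\log p_\theta,-M\}$. Fix $\delta\in(0,1)$, and choose $M$ with $\esssup u^M\le u^\sharp+\delta^2$. The family $\{\ell_\theta^M\}$ is uniformly integrable, so the weak law of large numbers holds at a rate that does not depend on $\theta$. For all large $n$, therefore,
\[
\sup_\theta\Pp\bigl(P_n\ell_\theta^M<u^M(\theta)-\delta\bigr)\le\delta .
\]
Fix such an $n$. The set
\[
\A=\{\theta:u^\sharp-\delta^2\le u^{M+n}(\theta)\le u^M(\theta)\le u^\sharp+\delta^2\}
\]
has positive prior mass. For $\theta\in\A$, the function $\Delta=\ell_\theta^M-\ell_\theta^{M+n}$ is nonnegative, with $Q\Delta\le2\delta^2$. Hence $P_n\Delta<\delta$ with probability at least $1-2\delta$. On that event every $\Delta(X_i)$ is less than $n$. The truncation at $-M-n$ is then inactive on the sample, and $u_n(\theta)=P_n\ell^M_\theta-P_n\Delta$. Thus $\Pp(u_n(\theta)<u^\sharp-3\delta)\le3\delta$ on $\A$. For $\rho=\Pi(\cdot\mid\A)$, Fubini's theorem and Markov's inequality yield
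\[
\Pp\bigl(\rho(u_n\ge u^\sharp-3\delta)<1/2\bigr)\le6\delta .
\]

Apply this with $\delta=2^{-k}$ and increasing sample sizes $n_k$ such that $\gamma_{n_k}\ge k^2$, and call the resulting measures $\rho_k$. The prior $\Pi'=\Pi/2+\sum_{k\ge1}2^{-k-1}\rho_k$ is equivalent to $\Pi$. Almost surely, for all large $k$,
\[
S'_{n_k}(\gamma_{n_k})\ge\frac{\Phi'_{n_k}(\gamma_{n_k})}{\gamma_{n_k}}\ge u^\sharp-3\cdot2^{-k}-\frac{(k+2)\log2}{k^2}.
\]
Together with the first assertion, applied to $\Pi'$, this completes the proof. \qed

\subsection{Sufficiency in Theorem~\ref{thm:law} for $0<\beta<b$}

Replacing $p_\theta$ by $p_\theta e^{-h}$ leaves the posteriors unchanged, subtracts $P_nh$ from $S_n$, and subtracts $Qh$ from $u_*$. We never use that $p_\theta$ integrates to one, so we take $h=0$ in this subsection and the next. By Fatou's lemma, $Qp^b\le1$ on $\mathcal{P}$. By Vitali's theorem, $p\mapsto p^t$ is continuous from $\mathcal{P}$ to $L^1(Q)$ for each $t\in(0,b)$.

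We use a covering argument in the manner of Wald (1949), but in the weak topology. Let $\alpha=b/\beta>1$ and $\mathcal{W}=\{p^\beta:p\in\mathcal{P}\}$. The weak closure $\overline{\mathcal{W}}$ in $L^\alpha(Q)$ is compact and metrisable, and its topology agrees with the weak topology of $L^1(Q)$. Assume C($\beta$), and fix $v>u_*$.

We claim that each $w\in\overline{\mathcal{W}}$ has a weakly open neighbourhood $\mathcal{N}$, numbers $t\in(\beta,b)$ and $\eta>0$, and a function $\varphi>0$ with $\log\varphi\in L^1(Q)$, such that
\begin{equation}\label{eq:claim}
\sup_{p\in\mathcal{P}:\,p^\beta\in\mathcal{N}}Q[p^t/\varphi]\le e^\eta,\qquad Q\log\varphi+\eta<\beta u_*+(t-\beta)v.
\end{equation}

\emph{Case 1: $Q\log w<\beta u_*$.} By monotone convergence, we can choose $\delta,\eta>0$ so that $\varphi=w+\delta$ satisfies $Q\log\varphi<\beta u_*-2\eta$. The set $\mathcal{N}=\{w':Q[w'/\varphi]<e^{\eta/2}\}$ is weakly open and contains $w$. For $y\ge0$ and $0<s\le(\alpha-1)/2$,
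\[
y^{1+s}\le y+sy^{1+s}\log^+y\le y+Csy^\alpha .
\]
With $t=\beta(1+s)$, this gives $Q[p^t/\varphi]\le e^{\eta/2}+Cs/\delta$ whenever $p^\beta\in\mathcal{N}$. So \eqref{eq:claim} holds for small $s$.

\emph{Case 2: $Q\log w\ge\beta u_*$.} By C($\beta$), equality holds. Fix any $t\in(\beta,b)$ and put $\varphi=(w+\delta)^{t/\beta}$. As $\delta\downarrow0$, $Q\log\varphi$ decreases to $tu_*<\beta u_*+(t-\beta)v$. The second inequality in \eqref{eq:claim} therefore holds for small $\delta$ and $\eta$. If $p_k\in\mathcal{P}$ and $p_k^\beta\to w$ weakly, then C($\beta$) gives convergence in probability. Vitali's theorem then gives $Q[p_k^t/\varphi]\to Q[w^{t/\beta}/\varphi]\le1$. By metrisability, the first inequality holds on some neighbourhood of $w$. This proves the claim.

Choose a finite subcover $(\mathcal{N}_j)$, with associated $t_j,\eta_j,\varphi_j$. The sets $\A_j=\{\theta:p_\theta\in\mathcal{P},\ p_\theta^\beta\in\mathcal{N}_j\}$ are measurable and cover almost all of $\T$. Apply \eqref{eq:mb} to $\int_{\A_j}\prod_{i\le n}(p_\theta^{t_j}/\varphi_j)(X_i)\dd\Pi$, and the strong law to $\log\varphi_j$. Almost surely, for each $j$,
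\[
\limsup_n\frac1n\log\int_{\A_j}e^{nt_ju_n}\dd\Pi\le Q\log\varphi_j+\eta_j<\tilde\beta u_*+(t_j-\tilde\beta)v,
\]
where $\tilde\beta\in(\beta,\min_jt_j)$ is fixed sufficiently close to $\beta$. By M($b$), $\Phi_n(n\tilde\beta)$ is a.s.\ finite. Since $z^+\le e^{cz}/c$ for $c>0$,
\[
S_n(n\tilde\beta)-v\le\sum_j\frac{\exp\{-\Phi_n(n\tilde\beta)-n(t_j-\tilde\beta)v\}}{n(t_j-\tilde\beta)}\int_{\A_j}e^{nt_ju_n}\dd\Pi .
\]
The right-hand side tends to zero by Lemma~\ref{lem:lower}. By monotonicity, $\limsup_nS_n(n\beta_n)\le v$ whenever $\limsup_n\beta_n\le\beta$. Now let $v\downarrow u_*$ along a sequence. The argument applies to every equivalent prior, so (i) implies (ii). \qed

\subsection{Proof of Proposition~\ref{prop:fail}(ii), and necessity for $0<\beta<b$}

That mixtures of badly fitting densities can mislead a posterior is known from Barron et al.\ (1999), Walker et al.\ (2005), Gr\"unwald and Langford (2007), and Gr\"unwald and van Ommen (2017). The next lemma produces this effect from an arbitrary weak limit.

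\begin{lem}\label{lem:prior}
For $j\ge1$, let $t_j\in(0,b)$, and let $v_j$ be a weak $L^1(Q)$ limit of a sequence in $\{p^{t_j}:p\in\mathcal{P}\}$, with $Q\log v_j>-\infty$. There is a prior $\Pi'$ equivalent to $\Pi$ such that, a.s., $\liminf_nn^{-1}\Phi_n'(nt_j)\ge Q\log v_j$ for every $j$.
\end{lem}

\begin{proof}
Fix $j$ and $n$, and let $w_k\to v_j$ be the given sequence. The products $w_k^{\otimes n}$ are bounded in $L^{b/t_j}(Q^n)$, and their integrals over measurable rectangles converge to those of $v_j^{\otimes n}$. Hence they converge weakly to $v_j^{\otimes n}$. By Mazur's lemma, their finite convex combinations approximate $v_j^{\otimes n}$ in the norm of $L^1(Q^n)$.

Each set $\{\theta:\|p_\theta^{t_j}-w_k\|_1<\delta\}$ has positive prior mass, and on it $\|(p_\theta^{t_j})^{\otimes n}-w_k^{\otimes n}\|_1\le n\delta$. Mix the conditional priors on these sets with the weights from Mazur's lemma. Since $v_j>0$ a.s., a sufficiently accurate approximation gives a probability measure $\rho_{j,n}\ll\Pi$ with
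\[
\Pp\Bigl(\int e^{nt_ju_n}\dd\rho_{j,n}<\frac12\prod_{i=1}^nv_j(X_i)\Bigr)\le n^{-2}.
\]
Take $\Pi'=\Pi/2+\sum_{j,n\ge1}2^{-j-1}\rho_{j,n}/\{n(n+1)\}$. For fixed $j$, the weights are $e^{-o(n)}$. The Borel--Cantelli lemma and the strong law for $\log v_j$ finish the proof.
\end{proof}

Taking $t_j=\beta$ and $v_j=p^\beta$, and using $S_n'(\gamma)\ge\Phi_n'(\gamma)/\gamma$, proves Proposition~\ref{prop:fail}(ii).

Now suppose that (iii) holds and C($\beta$) fails. By what was just proved, there are $w_k\in\mathcal{W}$ that converge weakly, but not in probability, to some $w$ with $Q\log w=\beta u_*$. In particular, $w>0$ a.s. Fix $s_j\downarrow0$ with $t_j=\beta(1+s_j)<b$. Pass to a subsequence that stays outside a neighbourhood of $w$ for convergence in probability. By uniform integrability and a diagonal argument, we may also assume that
\[
w_k\log w_k\to z,\qquad w_k^{1+s_j}\to v_j\quad(j\ge1),\qquad\text{weakly in }L^1(Q).
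\]

Put $D=z/w-\log w$. We use strict convexity to detect the lack of strong convergence, a device familiar from Visintin (1984). Since $(\sqrt y-\sqrt a)^2\le y\log(y/a)-y+a$, every measurable set $E$ on which $|\log w|$ is bounded satisfies
\[
\limsup_kQ[\one_E(\sqrt{w_k}-\sqrt w)^2]\le Q[\one_EwD].
\]
Hence $D\ge0$ a.s. If $D$ vanished a.s., then $w_k$ would converge to $w$ in probability. Therefore $c=Q\min\{D,1\}/\beta$ is positive.

The inequality $e^x\ge1+x$ gives $y^{1+s}\ge a^s\{y+sy\log(y/a)\}$ for $y\ge0$ and $a>0$. Passing to weak limits, we get $v_j\ge a^{s_j}\{w+s_j(z-w\log a)\}$ a.s. This holds simultaneously for all rational $a>0$, and hence for all $a>0$. The choice $a=e^{z/w}$ yields $v_j\ge w^{1+s_j}e^{s_jD}$, so
\[
Q\log v_j\ge t_ju_*+(t_j-\beta)c .
\]

Let $\Pi'$ be given by Lemma~\ref{lem:prior}. By (iii) for the constant schedule, $n^{-1}\Phi_n'(n\beta)\le\beta S_n'(n\beta)\to\beta u_*$ a.s. Then \eqref{eq:slope} gives, for each $j$,
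\[
\liminf_nS_n'(nt_j)\ge\frac{Q\log v_j-\beta u_*}{t_j-\beta}\ge u_*+c\quad\text{a.s.}
\]
Choose $N_1<N_2<\cdots$ with $\Pp(\inf_{n\ge N_j}S_n'(nt_j)<u_*+c/2)\le2^{-j}$, and set $\beta_n=t_j$ for $N_j\le n<N_{j+1}$. Then $\beta_n\to\beta$, but $\liminf_nS_n'(n\beta_n)\ge u_*+c/2$ a.s. This contradicts (iii), and completes the proof of Theorem~\ref{thm:law}. \qed

\subsection{Proofs of Corollaries~\ref{cor:easy} and~\ref{cor:source}}

\begin{proof}[Proof of Corollary~\ref{cor:easy}]
We check C($\beta$) for each $\beta\in(0,b)$. In case (i), take $h=\log q$, so that $u_*=Qh$. Let $y_k=p_k/q$, and suppose that $y_k^\beta\to w$ weakly with $Q\log w\ge0$. Since $Qy_k\le1$, we have $Qw\le1$, which forces $w=1$. Hence $Q[\beta y_k+1-\beta-y_k^\beta]\le1-Qy_k^\beta\to0$. The integrand is nonnegative, and it is bounded away from zero when $y_k$ is bounded away from one. So $y_k\to1$ in probability.

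In case (ii), every subsequence of $(p_k)$ has a further subsequence that converges in probability to an element of $\mathcal{P}$. By Vitali's theorem, this element is the weak limit $p$. Thus $p_k\to p$ in probability, and $Q\log p\le u_*$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:source}]
By A1 and A2, $u$ is continuous. The support condition and A3 then give $u_*=u(\theta_0)$. Applying A2 on $\mathbb{S}$ and A4 on its complement gives C($\infty$). Theorem~\ref{thm:law} now covers the BPIC and the WBIC.

Fix a rational $\epsilon>0$ and put $\A=\{\|\theta-\theta_0\|\ge\epsilon\}$. By A1--A4, $\limsup_n\sup_\A u_n<u_*$ a.s. The same holds for all the shifted samples $(X_{m+i})_{i\ge1}$ simultaneously. Choose $m$ for which the posterior mean exists. Then, for some random $\kappa>0$ and all large $n$,
\[
\int_\A\|\theta-\theta_0\|e^{nu_n}\dd\Pi\le e^{(n-m)(u_*-\kappa)}\int\|\theta-\theta_0\|e^{mu_m}\dd\Pi .
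\]
The last integral is finite, and $\Phi_n(n)\ge nu_*-o(n)$. Hence $\limsup_n\|\bar\theta_n-\theta_0\|\le\epsilon$, and so $\bar\theta_n\to\theta_0$. By A2, $u_n(\bar\theta_n)\to u_*$, which gives the limit of the DIC.
\end{proof}

A similar splitting of the posterior mean, for priors with a finite first moment, appears in Kepplinger et al.\ (2026, Cor.~1).

\subsection{Proof of Theorem~\ref{thm:exp}}

We expand the power posterior around $\mu_{\gamma_n}$. For integrable $g$, the averages $P_ng$ form a reverse martingale. Doob's inequalities therefore give, for $Qg=0$ and $s>0$,
\begin{equation}\label{eq:doob}
\Pp\Bigl(\sup_{n\ge N}P_ng>z\Bigr)\le e^{-sNz}(Qe^{sg})^N,\qquad
\E\sup_{n\ge N}(P_ng)^2\le\frac{4Qg^2}N .
\end{equation}

\emph{Step 1: the Gibbs measure.} Put $V_0(\epsilon)=V(\min\{\epsilon,\epsilon_0\})$. By B2, $V_0(2\epsilon)\le CV_0(\epsilon)$ for all $\epsilon>0$. Since $Z(\gamma)=\int_0^\infty V_0(z/\gamma)e^{-z}\dd z$, we obtain, for all $\gamma>0$,
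\begin{equation}\label{eq:double}
Z(\gamma/2)\le CZ(\gamma),\qquad e^{3\gamma K/4}\dd\mu_\gamma\le C\dd\mu_{\gamma/4}.
\end{equation}
Each moment of $\gamma K$ under $\mu_\gamma$ is thus bounded in $\gamma$. In particular, $\lambda(\cdot)$ is bounded. Also $Q\xi_\gamma=0$, and B1 gives
\[
Q\xi_\gamma^2\le C\int(1+\gamma K)^2K\dd\mu_\gamma\le C/\gamma .
\]
This proves the assertions on the mean and variance of $\Xi_n$.

\emph{Step 2: reduction to one remainder.} Under either B3a or B3b, there is a $\kappa>0$ such that, a.s.\ for all large $n$,
\[
\int_{\T\setminus\T_0}e^{-\gamma K_n}\dd\Pi\le e^{-\kappa\gamma}\qquad\text{for }\gamma\in\{\gamma_n/2,\gamma_n,2\gamma_n\}.
\]
Under B3b this is immediate. Under B3a it follows from Lemma~\ref{lem:upper} and the strong law for $\log p_*$. We have $|z|e^{-z}\le e^{-z/2}+e^{-2z}$, and $Z(\gamma)\ge V_0(\epsilon)e^{-\gamma\epsilon}$ for every $\epsilon>0$. Hence, for some $c>0$,
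\begin{equation}\label{eq:tail}
\frac1{Z(\gamma_n)}\int_{\T\setminus\T_0}(1+|\gamma_nK_n|)e^{-\gamma_nK_n}\dd\Pi=O(e^{-c\gamma_n})\quad\text{a.s.}
\end{equation}

On $\T_0$, put $y_n=\gamma_nK$ and $Y_n=\gamma_n(K_n-K)$. Define
\begin{gather*}
A_n=\int Y_n\dd\mu_{\gamma_n},\qquad B_n=\int(1-y_n)Y_n\dd\mu_{\gamma_n},\\
R_n=\int(1+y_n)^2Y_n^2e^{Y_n^-}\dd\mu_{\gamma_n}.
\end{gather*}
By the Cauchy--Schwarz inequality, $|A_n|,|B_n|\le\sqrt{R_n}$. For $y\ge0$ and real $Y$, Taylor's formula gives
\[
|e^{-Y}-1+Y|\le Y^2e^{Y^-},\qquad|(y+Y)e^{-Y}-y-(1-y)Y|\le(1+y)Y^2e^{Y^-}.
\]
Now $\Lambda_n$ is the mean of $\gamma_nK_n$ under the power posterior. By \eqref{eq:tail}, for large $n$ with $R_n$ below a small constant,
\begin{align*}
\Lambda_n&=\frac{\lambda(\gamma_n)+B_n+O(R_n+e^{-c\gamma_n})}{1-A_n+O(R_n+e^{-c\gamma_n})}\\
&=\lambda(\gamma_n)+B_n+\lambda(\gamma_n)A_n+O(R_n+e^{-c\gamma_n}).
\end{align*}
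By the definition of $\xi_\gamma$, $B_n+\lambda(\gamma_n)A_n=\Xi_n/\log n$. For such $n$, therefore,
\[
|\Xi_n|\le C\sqrt{R_n}\log n,\qquad|\varrho_n|\le CR_n\log n+o(1).
\]
It remains to prove three bounds: $R_n=O_\Pp(1/\log n)$ in general, $R_n\to0$ a.s.\ if $r>2$, and $R_n=O(\log\log n/\log n)$ a.s.\ if $r>4$.

Let $N=2^j$ be large and $N\le n\le2N$. Put $\gamma=\gamma_N$ and $y=\gamma K$. Then $\gamma\le\gamma_n\le2\gamma$, so $\mu_{\gamma_n}\le C\mu_\gamma$ by \eqref{eq:double}. Split $R_n$ according to whether $Y_n^-\le1+y/4$. Using $(1+2y)^2\le Ce^{y/4}$ and $z^2\le e^z$ for $z\ge0$, we get $R_n\le C(I_n+J_n)$, where
\[
I_n=\int e^{y/2}Y_n^2\dd\mu_\gamma,\qquad J_n=\int e^{y/4+2Y_n^-}\one\{Y_n^->1+y/4\}\dd\mu_\gamma .
\]
Below, maxima are over $N\le n\le2N$.

\emph{Step 3: $J_n$ is negligible.} Under B3b, $Y_n^-\le1+y_n/8\le1+y/4$, so $J_n=0$ eventually. Under B3a, take $s=\min\{a,1/(8L)\}$. On $\T_0$,
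\[
\log Qe^{s(K-f_\theta)}\le Q[e^{-sf_\theta}-1+sf_\theta]\le Ls^2K\le sK/8 .
\]
Put $H=\max_nY_n^--y/4$. If $H>t>0$, then $\sup_{n\ge N}(K-K_n)>K/8+t/(2\gamma)$. Since $N/\gamma=\log N$, \eqref{eq:doob} gives $\Pp(H>t)\le N^{-st/2}$ for each $\theta\in\T_0$. Hence $\E[e^{2H}\one\{H>1\}]\le CN^{-s/2}$, and
\[
\E\max_nJ_n\le CN^{-s/2}\int e^{3y/4}\dd\mu_\gamma\le CN^{-s/2}.
\]
By the Borel--Cantelli lemma, $\max_nJ_n\le N^{-s/4}$ for all large $j$, a.s.

\emph{Step 4: the bound on $I_n$.} Let $k\ge1$ and $\sigma^2=k/\log N$. Write $f_\theta=f'_\theta+f''_\theta$, with $f'_\theta=f_\theta\one\{|f_\theta|\le1/\sigma\}$, and put
\[
W'=\gamma\sup_{n\ge N}|(P_n-Q)f'_\theta|,\qquad W''=\gamma\sup_{n\ge N}|(P_n-Q)f''_\theta| .
\]
Then $|Y_n|\le2(W'+W'')$. Since $e^z\le1+z+z^2$ for $|z|\le1$, B1 gives $\log Q\exp\{\pm\sigma(f'_\theta-Qf'_\theta)\}\le L\sigma^2K$. By \eqref{eq:doob}, for $t>0$,
\[
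\Pp\bigl(W'>\sigma(Ly+t)\bigr)\le2\exp\{NL\sigma^2K-N\sigma^2(Ly+t)/\gamma\}=2e^{-kt}.
\]
So $D=(W'/\sigma-Ly)^+$ satisfies $\E e^{kD/2}\le3$ for each $\theta\in\T_0$. Moreover, $(W')^2\le C\sigma^2e^{y/4}e^{D/2}$. With \eqref{eq:double}, this gives
\[
\max_nI_n\le C(\sigma^2F_N+G_N),\qquad F_N=\int e^{D/2}\dd\mu_{\gamma/4},\qquad G_N=\int e^{y/2}(W'')^2\dd\mu_\gamma .
\]
Jensen's inequality yields $\E F_N^k\le3$. Next, $Q(f''_\theta)^2\le\sigma^{r-2}LK$. By \eqref{eq:doob},
\[
\E(W'')^2\le4L\sigma^{r-2}y/\log N\le4L\sigma^ry,
\]
and hence $\E G_N\le C\sigma^r$. None of these constants depends on $k$.

Taking $k=1$ gives $\E\max_nI_n\le C/\log N$, which proves (i). Now take $k=\log\log N$, so that $\sigma^2$ has order $(\log j)/j$. Then $\Pp(F_N>e^2)\le3/(\log N)^2$, which is summable in $j$. So $F_N\le e^2$ eventually, a.s. If $r>2$, then $\sum_j\sigma^r<\infty$ and $G_N\to0$ a.s., which proves (ii). If $r>4$, then $\sum_j\sigma^{r-2}<\infty$ and $G_N/\sigma^2\to0$ a.s., which proves (iii). \qed

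\subsection{Proofs of Corollary~\ref{cor:select} and Remark~\ref{rem:check}}\label{sec:check}

\begin{proof}[Proof of Corollary~\ref{cor:select}]
By Theorem~\ref{thm:exp}(ii), $\Lambda_n-\lambda(\gamma_n)\to0$ a.s. The function $\lambda(\gamma)/\gamma=-(\log Z)'(\gamma)$ is nonincreasing, and $\gamma_{n+1}/\gamma_n\to1$. Hence $\lambda(\gamma_n)\to\lambda$ if and only if $\lambda(\gamma)\to\lambda$ as $\gamma\to\infty$. The latter is equivalent to
\begin{equation}\label{eq:rv}
Z(c\gamma)/Z(\gamma)\to c^{-\lambda}\quad\text{for every }c>0 .
\end{equation}
One direction follows by integrating $(\log Z)'$. For the other, let $\gamma\to\infty$ and then $c\downarrow1$ in the convexity bounds
\[
\frac{\log Z(\gamma)-\log Z(c\gamma)}{c-1}\le\lambda(\gamma)\le\frac{\log Z(\gamma/c)-\log Z(\gamma)}{1-1/c}.
\]
The function $Z$ is the Laplace--Stieltjes transform of $V_0$. Karamata's Tauberian theorem (Bingham et al., 1987, Thm.~1.7.1$'$) states that \eqref{eq:rv} holds exactly when $V_0$ is regularly varying at zero with index $\lambda$. This proves (i).

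For (ii), every criterion converges a.s.\ to its own $-2u_*$, which eventually excludes the models with smaller $u_*$. For two remaining models with indices $\lambda_1$ and $\lambda_2$, the sums $\sum_i\log p_*(X_i)$ cancel. The difference between their values of $n\,\mathrm{WBIC}_n$ is therefore $\{2(\lambda_1-\lambda_2)+o(1)\}\log n$ a.s.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:check}]
Let $p_*=q$. Then M(1) holds and $Qe^{-f_\theta}\le1$, so $Q[e^{-f_\theta}-1+f_\theta]\le K$. Since $z^2e^{z/2}\le C(e^z-1-z)$ for $z\ge0$, B1 gives the moment bound in B3a with $a=1/2$, after enlarging $L$. Also, $\log z\le2(\sqrt z-1)$ gives
\[
u^M(\theta)\le u_*-\int(\sqrt{p_\theta}-\sqrt q)^2+2e^{-M/4}+Q(-M/2-\log q)^+ .
\]
The last two terms vanish as $M\to\infty$, so Hellinger separation gives the rest of B3a. Next, \eqref{eq:lil} implies B3b, because $\delta\sqrt K\le K/8+2\delta^2$ and $n^{-1}\log\log n=o(1/\gamma_n)$.

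Under Watanabe's conditions, $\T$ is compact and $\theta\mapsto f_\theta$ is $L^6(Q)$-valued analytic. For small $\epsilon_0$, the set $\T_0$ is covered by the images of finitely many compact charts. In each chart, $K=z^{2k}$ and $f=z^ka(x,z)$, where $k$ is a multi-index and $a$ is $L^6(Q)$-valued analytic (Watanabe, 2013, Thm.~1). This gives B1 with $r=6$. Moreover, $V(\epsilon)\sim c\epsilon^\lambda|\log\epsilon|^{m-1}$, where $\lambda$ is the real log canonical threshold and $m$ is its multiplicity (Watanabe, 2009, Sec.~7.1). Finally, $a(X,\cdot)$ is a square-integrable random element of a Sobolev space that embeds in the continuous functions. Centred sums of independent copies of such an element have norm $O(\sqrt{n\log\log n})$ a.s., by the law of the iterated logarithm in Hilbert space (Ledoux and Talagrand, 1991, Ch.~8; compare Jin, 2026). This gives \eqref{eq:lil} on $\T_0$. The same argument applied to $f_\theta$ gives it where $K>\epsilon_0$.
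\end{proof}

\section{Technical results for examples}

\subsection{Normal mixtures}

Assumption M(1) holds. The function $u$ is continuous, since locally $|\log p_\theta(x)|\le C(1+x^2)$. Hence $u_*=\sup u$. If the parameters of a normal density leave every compact subset of $\mathbb{R}\times(0,\infty)$, then a subsequence of the densities tends to zero almost everywhere. Every sequence of mixtures therefore has a subsequence converging almost everywhere to a mixture with total weight at most one. Such a limit lies below a member of the model, so Corollary~\ref{cor:easy}(ii) applies.

For the BPIC, take uniform weights, standard normal means $m_j$, and scales $s_j$ with a positive density under which $\log^+(1/s_j)$ has infinite mean. Let the weight vector, the means and the scales be independent. The normalising constant is a.s.\ finite by M(1). Fix the data, and restrict to $|m_1-X_1|\le s_1\le1$, with the remaining parameters in a compact set of positive mass on which all weights are positive. There the likelihood $e^{nu_n}$ is at least $c/s_1$, and the interval for $m_1$ has prior mass at least $cs_1$, for some $c>0$. So $\int u_n^+e^{nu_n}\dd\Pi$ is at least a positive multiple of the prior mean of $\one\{s_1\le1\}\log^+(c/s_1)$, which is infinite.

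\subsection{Countable models}

Both models have uniformly bounded densities, so $h$ may be taken constant. In the first, $u_*=\frac12\log(1-a_0^2)$ and $\mathcal{P}=\{p_k:k\ge0\}$. As $k\to\infty$, $p_k^\beta$ converges weakly, but not in probability, to the constant $m(\beta)=\{(1+a)^\beta+(1-a)^\beta\}/2$. Any weakly convergent sequence of these functions with another limit is eventually constant. Hence C($\beta$) holds exactly when $\beta^{-1}\log m(\beta)<u_*$. The power mean $m(\beta)^{1/\beta}$ is continuous and strictly increasing, tends to $\sqrt{1-a^2}$ at zero, and equals one at $\beta=1$. This identifies $\beta_c$. Proposition~\ref{prop:fail}(ii), with $\beta=1$ and $p=1$, gives the claim about the BPIC.

In the second model, the normalising factors $c_k$ lie in $[1,2]$ and tend to one. Thus $u(k)=\log c_k-1\le\log2-1$, whereas $u^M(k)\to0$ for each $M>0$.

\subsection{Nonsmooth models}

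In the Laplace model, write $\theta_0=(m_0,s_0)$, and let $q$ be the density of $X$. Then
\[
f_\theta(x)=\log\frac s{s_0}+\frac{|x-m|-|x-m_0|}s+\Bigl(\frac1s-\frac1{s_0}\Bigr)|x-m_0|,
\]
\[
K(\theta)=\frac{q(m_0)}{s_0}(m-m_0)^2+\frac{(s-s_0)^2}{2s_0^2}+o(\|\theta-\theta_0\|^2).
\]
As $K$ is continuous and vanishes only at $\theta_0$, we get $K\ge c\|\theta-\theta_0\|^2$ on $\T$ and $V(\epsilon)\sim c'\epsilon$. The bound $|f_\theta(x)|\le C\|\theta-\theta_0\|(1+|x|)$ gives B1. If $F_n$ and $F$ are the empirical and true distribution functions, then
\[
(P_n-Q)(|\cdot-m|-|\cdot-m_0|)=2\int_{m_0}^m(F_n-F).
\]
Both $\|F_n-F\|_\infty$ and $(P_n-Q)|\cdot-m_0|$ are $O(\sqrt{n^{-1}\log\log n})$ a.s., by the classical laws of the iterated logarithm. This gives \eqref{eq:lil}, and Corollary~\ref{cor:select} applies with index one.

In the regression model, let $\Delta$ be the value of $g_\theta-g_*$ at the design point, and let $\varepsilon$ be the error. Then $f_\theta=\Delta^2/2-\varepsilon\Delta$, so $|f_\theta|\le C|\Delta|(1+|\varepsilon|)$. Since $\Delta$ is bounded and independent of $\varepsilon$, B1 and B3a hold with $\T_0=\T$. For the threshold model, $K=|\theta-\theta_0|/2$, so $V(\epsilon)=4\epsilon$ for small $\epsilon$.

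\subsection{Sharpness of the expansion}

In the normal model, $K_n-K=-\theta\bar X_n$ and $K=\theta^2/2$, so Theorem~\ref{thm:exp}(iii) applies. Under the standard normal prior, $\xi_\gamma=0$ by symmetry, and $\lambda(\gamma)=1/2+O(1/\gamma)$. With $v=1/(\gamma_n+1)$, the power posterior is $\mathrm{N}((1-v)\bar X_n,v)$. The posterior mean of $nK_n$ is therefore $nv/2-(1-v^2)n\bar X_n^2/2$, and $\varrho_n=-(1-v^2)n\bar X_n^2/2+o(1)$.

Under the half-normal prior, with $G$ standard normal,
\[
\xi_\gamma(x)=-\{1+o(1)\}\frac x{\sqrt\gamma}\,\E\Bigl[\frac{3-G^2}2|G|\Bigr]=-\{1+o(1)\}\frac x{\sqrt{2\pi\gamma}},
\]
where $o(1)$ does not depend on $x$. Both limits now follow from the law of the iterated logarithm.

In the last example, $p_*$ is the true density, and
\[
f_\theta=\theta^2/2-\theta G-\log c_\theta+\log(1/\theta)\one\{U\le a_\theta\},\qquad0\le\log c_\theta\le2a_\theta\le\theta^2/4 .
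\]
Thus $K\ge\theta^2/4$, $Qf_\theta^2\le C\theta^2$, and $K\sim\theta^2/2$ as $\theta\downarrow0$. With $\T_0=\T$, B1 holds for $r=2$, and B3a holds by Remark~\ref{rem:check}. The index of $V$ is $1/2$. By Theorem~\ref{thm:exp}(i), $\Lambda_n\to1/2$ in probability.

The independent events $E_n=\{U_n\le1/(n\log n\log\log n)\}$ have a divergent sum of probabilities, so a.s.\ they occur infinitely often. Their intersections with $\{\min_{i<n}U_i\le1/(n\sqrt{\log n})\}$ have summable probabilities. Put $\theta=t/\sqrt{\gamma_n}$. For fixed $t>0$, we have $a_\theta\sim4t^2/(n\log n)$ and $\log(1/\theta)/\log n\to1/2$. Along the sample sizes at which $E_n$ occurs, exactly one of $U_1,\dots,U_n$ therefore eventually lies below $a_\theta$. Also $\sqrt{\gamma_n}\,\bar G_n\to0$ a.s. Along this subsequence,
\[
\gamma_nK_n(t/\sqrt{\gamma_n})\to t^2/2+1/2\quad\text{for every }t>0,
\]
and eventually the left-hand side is at least $t^2/8-1$ throughout its domain. By dominated convergence, $\Lambda_n$ tends along this subsequence to $\E[G^2/2+1/2]=1$.

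\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ando, T. (2007). Bayesian predictive information criterion for the evaluation of hierarchical Bayesian and empirical Bayes models. \emph{Biometrika} 94, 443--458.

Barron, A., Schervish, M. J. and Wasserman, L. (1999). The consistency of posterior distributions in nonparametric problems. \emph{Ann. Statist.} 27, 536--561.

Berk, R. H. (1966). Limiting behavior of posterior distributions when the model is incorrect. \emph{Ann. Math. Statist.} 37, 51--58.

Bhattacharya, A., Pati, D. and Yang, Y. (2019). Bayesian fractional posteriors. \emph{Ann. Statist.} 47, 39--66.

Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). \emph{Regular Variation}. Cambridge University Press.

Elliott, C., Urdshals, E., Quarel, D., Farrugia-Roberts, M. and Murfet, D. (2026). Stagewise reinforcement learning and the geometry of the regret landscape. arXiv:2601.07524.

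Gr\"unwald, P. and Langford, J. (2007). Suboptimal behavior of Bayes and MDL in classification under misspecification. \emph{Mach. Learn.} 66, 119--149.

Gr\"unwald, P. and van Ommen, T. (2017). Inconsistency of Bayesian inference for misspecified linear models, and a proposal for repairing it. \emph{Bayesian Anal.} 12, 1069--1103.

Jin, D. J. (2026). Singular equilibrium and selection of narratives. arXiv:2610.11615.

Kepplinger, D., Vidyashankar, A. N. and Dey, D. K. (2026). Uniform inference for Bayesian prediction and model comparison. arXiv:2612.44090.

Kleijn, B. J. K. and van der Vaart, A. W. (2006). Misspecification in infinite-dimensional Bayesian statistics. \emph{Ann. Statist.} 34, 837--877.

Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

Mildner, T. (2026). Asymptotics of Gibbs posterior measures on infinite-dimensional hypothesis spaces. arXiv:2611.23214.

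Nguyen, H. D., Gupta, M., Westerhout, J. and Nguyen, T. (2025). On the large-sample limits of some Bayesian model evaluation statistics. arXiv:2502.03846.

Ray, R., Avella Medina, M. and Rush, C. (2026). Statistical guarantees for data-driven posterior tempering. arXiv:2601.09122.

Schwartz, L. (1965). On Bayes procedures. \emph{Z. Wahrsch. Verw. Gebiete} 4, 10--26.

Spiegelhalter, D. J., Best, N. G., Carlin, B. P. and van der Linde, A. (2002). Bayesian measures of model complexity and fit. \emph{J. R. Stat. Soc. B} 64, 583--639.

Visintin, A. (1984). Strong convergence results related to strict convexity. \emph{Comm. Partial Differential Equations} 9, 439--466.

Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. \emph{Ann. Math. Statist.} 20, 595--601.

Walker, S. G., Lijoi, A. and Pr\"unster, I. (2005). Data tracking and the understanding of Bayesian consistency. \emph{Biometrika} 92, 765--778.

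Wang, C. and Yang, Y. (2026). PAC-Bayes bounds for Gibbs posteriors via singular learning theory. arXiv:2604.17219.

Watanabe, S. (2009). \emph{Algebraic Geometry and Statistical Learning Theory}. Cambridge University Press.

Watanabe, S. (2013). A widely applicable Bayesian information criterion. \emph{J. Mach. Learn. Res.} 14, 867--897. Theorem numbers refer to arXiv:1208.6338.

Zhang, T. (2006). From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. \emph{Ann. Statist.} 34, 2180--2210.

\endgroup
\end{document}
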